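# A short derivation of the description length difference between canonical and microcanonical models of binary matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giuffrida, Squartini, Grünwald and Garlaschelli compared the Normalized Maximum Likelihood (NML) description lengths of canonical and microcanonical models of binary $n\times m$ matrices. Their main result expands the difference when the total sum, or all the row sums, are constrained. It rests on a quoted expansion of the Bernoulli Shtarkov sum, usually obtained by Laplace's method or singularity analysis. We give a self-contained proof in which that step becomes one integration by parts on $[0,1]$ and a telescoping sum. The only outside estimates used are Stirling's formula and the central limit theorem, without a rate. For densities bounded away from $0$ and $1$, we obtain (i) the expansions for one global constraint; (ii) the expansions for $n$ row constraints, with all their constants and with remainder $O(nm^{-3/2})$; and (iii) the comparison with the Jeffreys prior. We also show that (iv) under row constraints with $m\ge2$, the difference averaged over all row sums is of order $n$, whereas linear growth for individual matrices requires a non-cancellation condition.

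## I. Introduction

A maximum-entropy model can impose its constraints on every configuration or only in expectation. The first choice gives a microcanonical model and the second a canonical one. When the number of constraints grows with the system, the two ensembles may remain different in the thermodynamic limit [1].

Giuffrida, Squartini, Grünwald and Garlaschelli [2] asked whether this difference survives once each model is charged for its complexity according to the Minimum Description Length (MDL) principle [3]. Their answer is a set of asymptotic expansions for binary $n\times m$ matrices, given in their Section IV and restated below as Theorems 1 and 2. For dense matrices, the description lengths differ by a bounded amount under one global constraint, and by a sum of $n$ terms of order one under $n$ row constraints.

The likelihood terms in these expansions follow from Stirling's formula. The difficulty lies in the canonical complexity, which is governed by the Shtarkov sum

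$$
S_N=\sum_{k=0}^N\binom Nk\Big(\frac kN\Big)^k\Big(1-\frac kN\Big)^{N-k},\qquad 0^0=1. \tag{1}
$$

Its leading order suffices for one constraint, a case already treated by Boullé, Clérot and Hue [4] in the language of enumerative codes. With $n$ rows of length $m=\Theta(n)$, every error is multiplied by $n$, so $\ln S_m$ is needed up to $o(1/m)$.

Ref. [2] takes the required expansion from [5]. It can be proved by singularity analysis of the tree function [6, 7]. The shortest earlier route known to us has two steps. An identity of Abel type [8, 9] first turns $S_N$ into an incomplete gamma integral. That integral is then expanded to three terms by Laplace's method or the saddle-point method [10, 11], which requires localizing it, expanding the integrand with a uniform remainder, and bounding the tail. An Edgeworth expansion with two correction terms could replace the second step, but it contains the same work.

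Here we keep the first step, with a short proof, and dispense with the second. In Poisson notation, $S_N=f_N/u_N$, where $f_N$ and $u_N$ are the probabilities that a Poisson variable of mean $N$ is at most $N$ and exactly $N$. One integration by parts shows that the sequence $f_N-\frac23u_N$ is almost constant. This fact and Stirling's formula give every coefficient of the expansions.

Several ingredients are classical. Maximized Poisson likelihoods are an established tool in universal coding [12]. The relation between $f_N$ and $u_N$ is the subject of a problem of Ramanujan solved by Szegő and Watson [13, 14], and bounds sharper than our Lemma 2 are proved in [7]. The idea of comparing consecutive probabilities of this kind goes back at least to Teicher [15]; see also Jogdeo and Samuels [16]. Our contribution is the short argument for Lemma 2 and the resulting derivation. We know of no earlier appearance of that argument, although the literature on Ramanujan's problem is large. None of the results just cited is assumed.

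Section II fixes the definition of description length, and Section III compares the two models for arbitrary constraints. Section IV derives the expansions from two lemmas, which are proved in Appendix A. Section V treats Bayesian description lengths.

## II. The NML description length

Let $\{P(\,\cdot\,;\theta)\}$ be a model on a finite set $\mathcal G$, with maximized likelihood $\mathcal L(\mathbf G)=\sup_\theta P(\mathbf G;\theta)$. Normalizing $\mathcal L$ gives the NML distribution [3], whose code length is

$$
\mathrm{DL}^{\rm NML}(\mathbf G)=-\ln\mathcal L(\mathbf G)+\mathrm{COMP},\qquad
\mathrm{COMP}=\ln\sum_{\mathbf G'\in\mathcal G}\mathcal L(\mathbf G'). \tag{2}
$$

MDL selects the model with the shorter code for the observed data $\mathbf G^*$. Throughout, $\Delta$ denotes a canonical quantity minus its microcanonical counterpart, and an asterisk marks an observed value.

## III. Comparing canonical and microcanonical models

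We first recover the general identities of [2]. Let $\mathbf c(\mathbf G)$ be the vector of constraints, $\mathcal C$ the set of its values, and $\Omega(\mathbf c)$ the number of configurations with value $\mathbf c$.

A microcanonical distribution is uniform on one level set of $\mathbf c$, so $\mathcal L_{\rm mic}=1/\Omega(\mathbf c)$. A canonical distribution is proportional to $e^{-\boldsymbol\theta\cdot\mathbf c(\mathbf G)}$ and is constant on each level set. The maximized canonical probability of a level set is therefore

$$
Q(\mathbf c)=\Omega(\mathbf c)\,\mathcal L_{\rm can}(\mathbf c)\in(0,1]. \tag{3}
$$

Summing over level sets gives $\mathrm{COMP}_{\rm mic}=\ln|\mathcal C|$ and $\mathrm{COMP}_{\rm can}=\ln\sum_{\mathbf c}Q(\mathbf c)$. If $\bar Q$ is the uniform average of $Q$ over $\mathcal C$, then

$$
\Delta\ln\mathcal L=\ln Q(\mathbf c^*)\le0,\qquad
\Delta\mathrm{COMP}=\ln\bar Q\le0,\qquad
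\Delta\mathrm{DL}=\ln\frac{\bar Q}{Q(\mathbf c^*)}. \tag{4}
$$

Thus the microcanonical model fits at least as well and is at least as complex. The canonical model is preferred exactly when $Q(\mathbf c^*)>\bar Q$.

Both distributions are constant on a level set, so the relative entropy of the microcanonical ensemble with respect to the fitted canonical one is $D_{\rm KL}(\mathbf c)=-\ln Q(\mathbf c)$. Since $\bar Q$ and $Q(\mathbf c^*)$ lie in $[\min Q,1]$,

$$
|\Delta\mathrm{DL}|\le\max_{\mathbf c\in\mathcal C}D_{\rm KL}(\mathbf c). \tag{5}
$$

Hence ensemble equivalence, in the form $D_{\rm KL}=o(n)$ uniformly on $\mathcal C$, implies $\Delta\mathrm{DL}=o(n)$.

## IV. Applications to binary matrices

Let $\mathcal G$ be the set of binary $n\times m$ matrices. We constrain either the total sum $l$, with density $p^*=l^*/(nm)$, or the row sums $r_i$, with densities $p_i^*=r_i^*/m$.

We call the data *dense* if the relevant densities lie in $[\varepsilon,1-\varepsilon]$ for a fixed $\varepsilon>0$. This is the regime of [2]. The upper bound is implicit there, since Stirling's formula is applied to the number of zeros as well as to the number of ones.

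### A. A single strip

Both problems reduce to a strip of $N$ binary entries whose sum $k$ is constrained. Its canonical model consists of $N$ i.i.d. Bernoulli variables, with maximum-likelihood parameter $k/N$. The quantity (3), now written $Q_N(k)$, is the $k$-th term of (1), and $\bar Q=S_N/(N+1)$.

Define

$$
\psi_k(t)=\frac{e^{-t}t^k}{k!},\qquad F_k(t)=\sum_{j=0}^k\psi_j(t),\qquad u_k=\psi_k(k),\qquad f_k=F_k(k). \tag{6}
$$

Writing out the binomial coefficient gives

$$
Q_N(k)=\frac{u_k\,u_{N-k}}{u_N}. \tag{7}
$$

The following two facts are proved in Appendix A.

**Lemma 1.** *For every $N\ge0$,*

$$
\sum_{k=0}^Nu_k\,u_{N-k}=f_N,\qquad\text{that is,}\qquad S_N=\frac{f_N}{u_N}. \tag{8}
$$

**Lemma 2.** *For every $N\ge1$,*

$$
0<\frac12+\frac23u_N-f_N<\frac4{81}\,\frac{u_N}N. \tag{9}
$$

Since $F_{N-1}(N)=\Gamma(N,N)/(N-1)!$, Lemma 1 is also the closed form $S_N=1+e^N\Gamma(N,N)/N^{N-1}$ quoted in [2].

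We use Stirling's formula in the form given by Robbins [17]: for $j\ge1$,

$$
u_j=\frac{e^{-\sigma_j}}{\sqrt{2\pi j}},\qquad \frac1{12j+1}<\sigma_j<\frac1{12j}. \tag{10}
$$

Let $0<k<N$, $p=k/N$ and $v=p(1-p)$. Substituting (7), (8) and (10) into (4) gives the exact formulas

$$
\begin{aligned}
\Delta\ln\mathcal L&=-\tfrac12\ln(2\pi Nv)+\sigma_N-\sigma_k-\sigma_{N-k},\\
\Delta\mathrm{COMP}&=\tfrac12\ln\frac{\pi}{2N}+\ln(2f_N)-\ln\Big(1+\frac1N\Big)+\sigma_N,\\
\Delta\mathrm{DL}&=\tfrac12\ln(\pi^2v)+\ln(2f_N)-\ln\Big(1+\frac1N\Big)+\sigma_k+\sigma_{N-k}.
\end{aligned} \tag{11}
$$

To expand them, put

$$
a=\frac23\sqrt{\frac2\pi},\qquad b=-\frac{11}{12}-\frac4{9\pi},\qquad c=-1-\frac4{9\pi}. \tag{12}
$$

By (9) and (10), $2f_N=1+aN^{-1/2}+O(N^{-3/2})$. As $a^2/2=4/(9\pi)$,

$$
\ln(2f_N)=\frac a{\sqrt N}-\frac4{9\pi N}+O(N^{-3/2}). \tag{13}
$$

Moreover, $\sigma_j=1/(12j)+O(j^{-2})$ and $1/k+1/(N-k)=1/(Nv)$. Therefore (11) becomes

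$$
\begin{aligned}
\Delta\ln\mathcal L&=-\tfrac12\ln(2\pi Nv)+\frac1{12N}-\frac1{12Nv}+O\big((Nv)^{-2}\big),\\
\Delta\mathrm{COMP}&=\tfrac12\ln\frac\pi{2N}+\frac a{\sqrt N}+\frac bN+O(N^{-3/2}),\\
\Delta\mathrm{DL}&=\tfrac12\ln(\pi^2v)+\frac a{\sqrt N}+\frac cN+\frac1{12Nv}+O\big(N^{-3/2}+(Nv)^{-2}\big).
\end{aligned} \tag{14}
$$

These estimates hold for all $0<k<N$, with absolute implied constants.

### B. One global constraint

**Theorem 1.** *Constrain the total sum, and suppose that $l^*\to\infty$ and $nm-l^*\to\infty$, as happens for dense data when $n\to\infty$. Then*

$$
\begin{aligned}
\Delta\ln\mathcal L&=-\tfrac12\ln(nm)-\tfrac12\ln[2\pi p^*(1-p^*)]+o(1),\\
\Delta\mathrm{COMP}&=-\tfrac12\ln(nm)+\tfrac12\ln\frac\pi2+o(1),\\
\Delta\mathrm{DL}&=\tfrac12\ln[\pi^2p^*(1-p^*)]+o(1).
\end{aligned} \tag{15}
$$

*Proof.* Apply (14) with $N=nm$ and $k=l^*$, noting that $Nv\ge\frac12\min(k,N-k)\to\infty$. ∎

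For dense data, $\Delta\mathrm{DL}$ is thus bounded. If also $m=O(n)$, then $D_{\rm KL}=O(\ln n)$, and the ensembles are equivalent.

### C. $n$ local constraints

**Theorem 2.** *Constrain the row sums, suppose that $\varepsilon\le p_i^*\le1-\varepsilon$ for all $i$, and write $v_i=p_i^*(1-p_i^*)$. With $a,b,c$ as in (12),*

$$
\begin{aligned}
\Delta\ln\mathcal L&=-\frac n2\ln m-\frac12\sum_{i=1}^n\ln(2\pi v_i)+\frac n{12m}-\frac1{12m}\sum_{i=1}^n\frac1{v_i}+O(nm^{-2}),\\
\Delta\mathrm{COMP}&=-\frac n2\ln m+\frac n2\ln\frac\pi2+a\frac n{\sqrt m}+b\frac nm+O(nm^{-3/2}),\\
\Delta\mathrm{DL}&=\frac12\sum_{i=1}^n\ln(\pi^2v_i)+a\frac n{\sqrt m}+c\frac nm+\frac1{12m}\sum_{i=1}^n\frac1{v_i}+O(nm^{-3/2}).
\end{aligned} \tag{16}
$$

*The implied constants depend only on $\varepsilon$. The remainders are $o(1)$ whenever $m/n^{2/3}\to\infty$, which includes the case $m=\Theta(n)$ of [2].*

*Proof.* Both models factor over the rows, so $Q(\mathbf r)=\prod_iQ_m(r_i)$. Since $\mathcal C=\{0,\dots,m\}^n$, also $\bar Q=[S_m/(m+1)]^n$. Each difference in (4) is therefore a sum over the rows. Add up (14) with $N=m$ and $k=r_i^*$, using $v_i\ge\varepsilon/2$. ∎

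Together with Appendix A, this completes the proof of the main result.

### D. The order of the difference

Consider dense data under row constraints. Each row contributes $-\ln Q_m(r_i^*)$ to $D_{\rm KL}$. This is positive for every $m$, and it equals $\frac12\ln m+O(1)$ by (14). Hence $D_{\rm KL}=\Theta(n\ln m)$, and the ensembles are not equivalent. By (16), $\Delta\mathrm{DL}=O(n)$ however $m$ grows.

Ref. [2] describes $\Delta\mathrm{DL}$ as growing linearly. For individual matrices this needs a qualification, because the leading term can vanish. Let $p_0\approx0.114$ solve $\pi^2p_0(1-p_0)=1$; this is the threshold found in [4]. If $m=n$ and every $r_i^*=\lfloor p_0m\rfloor$, then (16) gives $\Delta\mathrm{DL}=a\sqrt n+O(1)$.

The precise conditions are as follows. Write

$$
d_m(k)=\ln\frac{S_m}{(m+1)\,Q_m(k)}
$$

for the contribution of a row with sum $k$.

* If $m\to\infty$, then by (16), $|\Delta\mathrm{DL}|=\Theta(n)$ exactly when $\frac1n\sum_i\ln(\pi^2v_i)$ stays away from zero.
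* If $m\ge2$ is fixed and $\nu_k$ is the fraction of rows with sum $k$, then $\Delta\mathrm{DL}=n\sum_{0<k<m}\nu_kd_m(k)$. Its size is $\Theta(n)$ exactly when this linear form in $\nu$ stays away from zero. The form is not identically zero. Indeed, $Q_m(0)=Q_m(m)=1$ and $Q_m<1$ elsewhere, so $Q_m$ has an interior minimum, where $d_m>0$.

No qualification is needed at the level of models. Under the microcanonical NML distribution the row sums are uniform on $\mathcal C$. The relative entropy between the two NML distributions, proposed in [2] as a measure of model-level equivalence, is therefore

$$
D^{\rm NML}_{\rm KL}=n\,\bar d_m,\qquad \bar d_m=\frac1{m+1}\sum_{k=0}^md_m(k). \tag{17}
$$

Here $\bar d_m$ is the logarithm of the ratio between the arithmetic and geometric means of $Q_m$, so it is positive for $m\ge2$. Appendix B shows that $\bar d_m\to\ln\pi-1>0$. Hence $D^{\rm NML}_{\rm KL}=\Theta(n)$, uniformly over $m\ge2$.

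## V. NML-based and Bayesian description lengths

A prior $w$ defines the description length $-\ln\int P(\mathbf G;\theta)\,w(d\theta)$. For a strip, the Jeffreys prior has density $1/(\pi\sqrt{x(1-x)})$ in the Bernoulli parameter $x$. Under row constraints it is the product of $n$ such densities.

Let $J_N(k)=\mathrm{DL}^{\rm NML}_{\rm can}-\mathrm{DL}^{\rm Jeffreys}_{\rm can}$ for one strip. For $0<k<N$, Appendix C gives the first line below, and (10) and (13) give the second:

$$
\begin{aligned}
J_N(k)&=\ln(2f_N)+\sigma_{2k}-\sigma_k+\sigma_{2N-2k}-\sigma_{N-k}\\
&=\frac a{\sqrt N}-\frac1N\Big(\frac4{9\pi}+\frac1{24v}\Big)+O\big(N^{-3/2}+(Nv)^{-2}\big).
\end{aligned} \tag{18}
$$

For dense data we recover the two rates of [2]:

$$
\mathrm{DL}^{\rm NML}_{\rm can}-\mathrm{DL}^{\rm Jeffreys}_{\rm can}=
\begin{cases}
\dfrac a{\sqrt{nm}}-\Theta\Big(\dfrac1{nm}\Big)&\text{(global constraint, } nm\to\infty),\\[2ex]
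\dfrac{an}{\sqrt m}-\Theta\Big(\dfrac nm\Big)&\text{(row constraints, } m\to\infty).
\end{cases} \tag{19}
$$

The first difference tends to zero, while the second diverges if $m=o(n^2)$. For fixed $m\ge2$, the difference under row constraints is $n\sum_{0<k<m}\nu_kJ_m(k)$. This linear form is again not identically zero (Appendix C), and the difference has size $\Theta(n)$ whenever the form stays away from zero.

The two exact identities of [2] are immediate:

* The microcanonical model with Rissanen's prior $Q(\mathbf c)/\sum_{\mathbf c'}Q(\mathbf c')$ gives a configuration the probability $\mathcal L_{\rm can}(\mathbf c)/\sum_{\mathbf c'}Q(\mathbf c')$. This is the canonical NML distribution.
* The canonical model with the uniform prior gives each strip the probability $\int_0^1x^k(1-x)^{N-k}dx=\big[(N+1)\binom Nk\big]^{-1}$. This is the microcanonical NML distribution.

Replacing the uniform prior of the microcanonical model by Rissanen's thus changes its description length by $\Delta\mathrm{DL}$. For dense data, (14) and (18) show that replacing the uniform prior of the canonical model by the Jeffreys prior changes it by $\frac12\ln(\pi^2v)+O(1/N)$ per strip. In the dense regime both changes are bounded under one global constraint, and both can be of order $n$ under row constraints.

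## VI. Conclusion

For a strip with $0<k<N$, the description length difference consists of elementary terms, two Stirling remainders, and the single quantity $\ln(2f_N)$. Lemma 2 determines that quantity up to $O(N^{-3/2})$, which is accurate enough to be summed over $n$ rows of length $\Theta(n)$. The same quantity controls the comparison with the Jeffreys prior, which explains why the constant $a$ occurs in both (16) and (19).

The reduction to strips uses the independence of the rows. It does not cover models in which row and column sums are constrained together.

## Appendix A: Proving the two lemmas

### 1. Proof of Lemma 1

We use differentiation and induction, a standard device for identities of Abel type. Let

$$
R_N(t)=\sum_{k=0}^N\frac{k^k}{k!}\,\frac{(t-k)^{N-k}}{(N-k)!}.
$$

Then $R_0=1$ and $R_N'=R_{N-1}$ for $N\ge1$. Also

$$
R_N(0)=\frac1{N!}\sum_{k=0}^N(-1)^{N-k}\binom Nk k^N=1,
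$$

because the $N$-th finite difference of $x^N$ is $N!$. By induction, $R_N(t)=\sum_{j=0}^Nt^j/j!$. Setting $t=N$ and multiplying by $e^{-N}$ gives (8). ∎

### 2. Proof of Lemma 2

Put $g_k=f_k-\frac23u_k$, and fix $k\ge1$. The definitions (6) give

$$
F_k'=-\psi_k,\qquad \psi_k'(t)=\frac{k-t}t\,\psi_k(t),\qquad \psi_k(k+1)=u_{k+1},\qquad F_k(k+1)=f_{k+1}-u_{k+1}.
$$

Consequently the function

$$
H(s)=F_k(k+s)+\Big(s-\frac23\Big)\psi_k(k+s),\qquad 0\le s\le1,
$$

satisfies $H(0)=g_k$, $H(1)=g_{k+1}$ and

$$
H'(s)=s\Big(\frac23-s\Big)\,w(s),\qquad w(s)=\frac{\psi_k(k+s)}{k+s}.
$$

Since $w'/w=-(1+s)/(k+s)$, the function $w$ decreases strictly from $u_k/k$ to $u_{k+1}/(k+1)$.

The factor $s(\frac23-s)$ is the derivative of $\frac13s^2(1-s)$, which vanishes at both endpoints. This is the reason for choosing the constant $\frac23$. Integrating by parts,

$$
g_{k+1}-g_k=\int_0^1\frac{s^2(1-s)}3\,\big(-w'(s)\big)\,ds.
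$$

On $[0,1]$ we have $0\le\frac13s^2(1-s)\le\frac4{81}$, with equality at only three points. Hence

$$
0<g_{k+1}-g_k<\frac4{81}\Big(\frac{u_k}k-\frac{u_{k+1}}{k+1}\Big).
$$

Finally, $u_k\to0$ by (10). Also $f_k\to\frac12$ by the central limit theorem, because $f_k$ is the probability that a sum of $k$ independent Poisson variables of mean one does not exceed its mean. Summing over $k\ge N$ gives $0<\frac12-g_N<\frac4{81}u_N/N$, which is (9). ∎

## Appendix B: The model-level limit

By (11) and (13), for $0<k<m$,

$$
d_m(k)=\ln\pi+\frac12\ln\frac{k(m-k)}{m^2}+O\Big(\frac1{\sqrt m}+\frac1k+\frac1{m-k}\Big).
$$

Since $1\le S_m\le m+1$, the endpoint values $d_m(0)=d_m(m)$ are $O(\ln m)$. Summing and using (10),

$$
\sum_{k=0}^md_m(k)=(m-1)\ln\pi+\ln\frac{m!}{m^m}+O(\sqrt m)=m(\ln\pi-1)+O(\sqrt m).
$$

Thus $\bar d_m\to\ln\pi-1$.

## Appendix C: NML and the Jeffreys prior

By the Beta integral, the Jeffreys mixture gives a strip with sum $k$ the probability $\Gamma(k+\frac12)\Gamma(N-k+\frac12)/(\pi N!)$. For $j\ge0$,

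$$
\frac{\Gamma(j+\frac12)}{\sqrt\pi\,j!}=\binom{2j}j4^{-j}=\frac{u_j^2}{u_{2j}}.
$$

The total Jeffreys probability of the strips with sum $k$ is therefore $u_k^2u_{N-k}^2/(u_{2k}u_{2N-2k})$. By (7) and (8), their total NML probability is $u_ku_{N-k}/f_N$. Dividing,

$$
J_N(k)=\ln\Big(f_N\,\frac{u_k}{u_{2k}}\,\frac{u_{N-k}}{u_{2N-2k}}\Big),\qquad 0\le k\le N.
$$

For $j\ge1$, (10) gives $u_j/u_{2j}=\sqrt2\,e^{\sigma_{2j}-\sigma_j}$. This proves the first line of (18).

For $N\ge2$, (9) and (10) give

$$
f_N<\frac12+\frac2{3\sqrt{4\pi}}<\frac1{\sqrt2},\qquad \frac{u_N}{u_{2N}}<\sqrt2,
$$

so $J_N(0)=J_N(N)<0$. Both distributions have total mass one, so $J_N(k)>0$ for some $0<k<N$. The linear form in Section V is therefore not identically zero.
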